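# Dictionary Customization from Few Samples: Dimension-Free Rates and a Quadratic Computational Barrier

Claude

*Autonomous unpublished manuscript*

Dictionary customization adapts a global dictionary to one subject from a few samples without changing its size. We determine how far this can be taken in polynomial time when the subject's sparse coefficients have an arbitrary distribution. Suppose that the global dictionary is a restricted isometry, and that the subject's dictionary differs from it by at most $\delta$ on sparse unit vectors and by at most $\zeta$ in Frobenius norm. Suppose also that the codes lie in the unit ball with nonzero entries above $10\delta$ in magnitude, and that the noise is bounded by $\delta$ with root mean square at most $\eta$. From $n$ samples, a one-pass algorithm returns a dictionary of the same size whose root mean square error, at the same sparsity, is at most $\eta+O(\zeta/\sqrt n+\delta^2)$. The constants do not depend on the dimension, the number of atoms, or the sparsity. Both excess terms are necessary in the worst case. The first is a statistical limit and the second is computational: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can replace $\delta^2$ by $o(\delta^2)$. This holds even for sparsity two, known supports, and an incoherent, nearly tight global dictionary with redundancy arbitrarily close to one. Under further smallness conditions, the term $\delta^2$ disappears if the global dictionary is a nearly orthonormal basis, if the coefficient covariances are well conditioned, or if atoms may depend on the support.

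## 1. Introduction

A dictionary learned from a large collection of signals [1] is usually a compromise between many subjects, such as the individuals in a face database. Ye, Wang, Xu, and Qian [2] proposed to specialize such a global dictionary $D_0$ to one subject with samples $X$ by solving

$$\min_{E,W}\ \|X-(D_0+E)W\|_F^2+\gamma\|E\|_F^2\quad\text{s.t.}\quad \|w_i\|_0\le s. \tag{1}$$

They wanted an efficient method that uses few samples and returns a better dictionary of the same size. Their analysis explains why $D_0$ should be close to the subject's dictionary, and their experiments show gains from small samples. It leaves open how many samples are needed and what accuracy an efficient method can guarantee.

Existing theory does not settle these questions. Local convergence results [3–6] assume random supports and symmetric or centered coefficients, and their sample sizes grow with the number $p$ of atoms. The semirandom model of [7] still requires some random supports. Personalized dictionary learning [8] concerns the separation of shared and private atoms. General sample complexity bounds [9, 10] grow with $p$ and do not supply an efficient algorithm. Without a random model, Bhaskara and Tai [11] reach excess relative squared error $\epsilon$ for bounded codes, using $O(ps^2/\epsilon^5)$ atoms and sparsity $O(s^2/\epsilon^4)$. Hazan and Ma [12] replace the dictionary by a different kind of decoder. Rates that depend only on the distance to a given model are familiar for convex losses [13], but (1) is not convex.

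Dictionary learning is NP-hard in general [14, 15]. Le, Riccietti, and Gribonval [16] proved hardness for fixed supports at inverse polynomial accuracy, and asked whether some threshold of precision makes that problem easy. These results do not concern an incoherent dictionary with an accurate initialization, which is the setting where local methods are expected to work.

In this paper we find such a threshold for customization. Let $\delta$ be the mismatch between the two dictionaries on sparse vectors and $\zeta$ their Frobenius distance. We assume a restricted isometry, bounded codes and noise, and nonzero coefficients above a constant multiple of $\delta$. The results are as follows.

(i) In polynomial time the excess error can be reduced from $\delta$ to $O(\zeta/\sqrt n+\delta^2)$, for every such distribution of supports and coefficients (Theorem 4). The rate $\zeta/\sqrt n$ is optimal (Theorem 5).

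(ii) Reaching error $c\delta^2$, for a small constant $c$, is NP-hard however many samples are given (Theorem 9 and Corollary 10). Thus a warm start allows the error to be squared once, and in the worst case no more. For every fixed even $s$, and for outputs near $D_0$, the barrier survives a coding budget of $3s/2-1$ atoms (Proposition 12).

(iii) The barrier needs redundancy, ill-conditioned coefficients, and fixed atoms together. Under additional smallness conditions, removing any one of them gives an efficient method with no $\delta^2$ term (Theorem 13). One of these cases covers the white coefficients assumed in [2].

## 2. Notations

For vectors, $\|v\|$ is the Euclidean norm and $\|v\|_0$ is the number of nonzero entries. For matrices, $\|M\|_F$ is the Frobenius (Hilbert–Schmidt) norm, $\|M\|_{2,2}$ is the operator norm, and $\|M\|_{1,2}$ is the largest column norm. The columns indexed by $S$ form $M_S$, and $M^\dagger$ is the pseudoinverse. Define

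$$\|M\|_{(k)}\triangleq\max_{|S|\le k}\|M_S\|_{2,2}.$$

Splitting a support in two gives $\|M\|_{(2k)}\le\sqrt2\|M\|_{(k)}$.

The error of a dictionary $D$ on a random signal $x$ is

$$R_k(D)\triangleq\Big(\mathbb E_x\min_{\|v\|_0\le k}\|x-Dv\|^2\Big)^{1/2}.$$

For the random output of an algorithm we write $\bar R_k(\widehat D)\triangleq(\mathbb E R_k(\widehat D)^2)^{1/2}$. For a random sequence $y_1,\dots,y_n$ we write $\operatorname{rms}(y)\triangleq(\frac1n\sum_t\mathbb E\|y_t\|^2)^{1/2}$.

The convex subproblems below can be solved to any precision in polynomial time, and we treat their solutions as exact.

## 3. Customization with Arbitrary Coefficients

Let $D_0=[d_1,\dots,d_p]\in\mathbb R^{m\times p}$ be given, with $p\ge3s$.

**Assumption 1** (global dictionary). For every $v$ with $\|v\|_0\le3s$,

$$\tfrac34\|v\|^2\le\|D_0v\|^2\le\tfrac54\|v\|^2.$$

**Assumption 2** (subject). The samples are independent copies of $x=D_*w+\varepsilon$, where $D_*=D_0+E$ and

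$$\|E\|_{(s)}\le\delta,\qquad\|E\|_F\le\zeta,\qquad\mathbb E\|\varepsilon\|^2\le\eta^2.$$

Almost surely $\|w\|_0\le s$, $\|w\|\le1$, $\|\varepsilon\|\le\delta$, and every nonzero entry of $w$ has magnitude at least $\underline\alpha$. The parameters are known and satisfy $0<\delta\le1/10$, $0\le\eta\le\delta$, $\zeta>0$, and $0<\underline\alpha\le1$.

**Remark 3.** The joint law of $(w,\varepsilon)$ is otherwise arbitrary. In particular, $\varepsilon$ may be a modeling error that depends on $w$. The dictionary $D_*$ need not be identifiable, so we measure reconstruction error, as (1) does. Without customization the available guarantee is $R_s(D_0)\le\eta+\delta$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Fix an integer $0\le k\le s$ and put $k_0=\lfloor(10\delta/\underline\alpha)^2\rfloor$. From $n$ samples, Algorithm 8 computes in polynomial time a dictionary $\widehat D\in\mathbb R^{m\times p}$ with $\|\widehat D-D_0\|_{1,2}\le\delta$ and*

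$$\bar R_{s+k}(\widehat D)\le\eta+(1+20\delta)\frac{\zeta}{\sqrt n}+55\delta^2+12\delta\sqrt{\frac{k_0}{k+1}}. \tag{2}$$

*Codes that attain this bound are also computable in polynomial time.*

The proof is in Section 4. Two regimes are of interest.

(i) If $\underline\alpha>10\delta$, then $k_0=0$. We may take $k=0$, so that size and sparsity are both unchanged. Up to constants, Theorem 4 of [2] imposes this condition on the larger Frobenius distance.

(ii) In general the last term of (2) is at most $120\delta^2/(\underline\alpha\sqrt{k+1})$. If $\underline\alpha$ has order $1/\sqrt s$ and $k$ is a fixed fraction of $s$, this is again $O(\delta^2)$. Here $\delta$ may be a small constant, at any sparsity allowed by Assumption 1.

The dependence on $n$ cannot be improved.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $m\ge Cs\log(ep/s)$, $\delta\le1/10$, and $\delta\le\zeta\le\delta\sqrt p$. For every $D_0$ and every algorithm that returns $p$ atoms from $n$ samples, some subject satisfying Assumption 2 with $\eta=0$ and $\underline\alpha=1$ has*

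$$\bar R_{2s}(\widehat D)\ge\tfrac19\min\{\delta,\zeta/\sqrt n\}.$$

*Proof.* Let $q=\lfloor\zeta^2/\delta^2\rfloor$. For $j\le q$, take the $j$th column of $E$ to be $\delta g_j/2$, where the $g_j$ are independent and uniform on the unit sphere. The other columns are zero. Let $w$ equal each of the first $q$ coordinate vectors with probability $\pi=1/(2\max\{n,q\})$, and let $w=0$ otherwise.

For large $C$, concentration on the sphere [17] and a union bound over supports give two facts. First, the event $\mathcal G=\{\|E\|_{(s)}\le\delta\}$ has probability at least $0.99$. Second, for any fixed $D$, with probability at least $0.99$ the vector $g_j$ has distance at least $1/\sqrt2$ from all the spaces $\operatorname{span}(d_j,D_S)$ with $|S|\le2s$.

With probability at least $1-n\pi\ge1/2$, index $j$ is absent from the sample. Conditionally on this, $\widehat D$ is independent of $g_j$. Hence, with probability at least $0.48$, the event $\mathcal G$ holds and the signal $d_j+\delta g_j/2$ has squared error at least $\delta^2/8$. Therefore

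$$\mathbb E\big[1_{\mathcal G}R_{2s}(\widehat D)^2\big]\ge0.06\,q\pi\delta^2\ge0.015\min\{\delta^2,\zeta^2/n\}.$$

Some realization of $E$ in $\mathcal G$ gives the claim. □

## 4. Optimization

We code each sample with $D_0$ and then correct the code and the dictionary jointly to first order, as in a Gauss–Newton step. The neglected term is the product of the two corrections. To control it, the learned correction must be small on sparse vectors, a condition that involves exponentially many supports. We enforce the condition only on the vector currently in use, and show that this suffices.

### 4.1. Sparse Coding

The first lemma is the standard analysis of iterative hard thresholding [18]. We include it to fix the constants.

**Lemma 6.** *Under Assumptions 1 and 2, one can compute from $x$ in polynomial time an $s$-sparse vector $u$ with $\|u\|\le1$ and $\|u-w\|\le10\delta$.*

*Proof.* Start from $u^0=0$, and let $u^{i+1}$ keep the $s$ largest entries, in magnitude, of $y=u^i+D_0^T(x-D_0u^i)$. Let $J$ be the union of the supports of $u^{i+1}$ and $w$. Then $\|u^{i+1}-y_J\|\le\|w-y_J\|$. Moreover,

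$$y-w=(I-D_0^TD_0)(u^i-w)+D_0^T(x-D_0w),$$

and $\|x-D_0w\|\le2\delta$. Assumption 1 gives

$$\|u^{i+1}-w\|\le2\|(y-w)_J\|\le\tfrac12\|u^i-w\|+2\sqrt5\,\delta.$$

After $\lceil\log_2(1/\delta)\rceil$ steps the error is at most $(1+4\sqrt5)\delta\le10\delta$. Finally, project onto the unit ball. □

### 4.2. Dictionary Updating

The next lemma adapts the worst-case analysis of gradient descent by Cesa-Bianchi, Long, and Warmuth [19] to set-valued targets. It also records the progress made by projections.

Let $\Theta_*,\Theta_1$ be linear maps from a Hilbert space to a Euclidean space, with $\|\Theta_1-\Theta_*\|_F\le\Delta$ for some $\Delta>0$. At step $t$ we receive a vector $\phi_t$ with $\|\phi_t\|\le1$ and a nonempty closed convex set $\mathcal C_t$, which may depend on $\Theta_t$. Let $\Pi_t$ be the projection onto $\mathcal C_t$, and put

$$r_t=\Pi_t(\Theta_t\phi_t)-\Theta_t\phi_t,\qquad\Theta_t'=\Theta_t+\tau r_t\phi_t^T,\qquad\ell_t=\operatorname{dist}(\Theta_*\phi_t,\mathcal C_t).$$

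The next iterate is any map satisfying $\|\Theta_{t+1}-\Theta_*\|_F^2\le\|\Theta'_t-\Theta_*\|_F^2-g_t^2$ for some $g_t\ge0$.

**Lemma 7.** *Let $a=\Delta/\sqrt n$.*

1. *If $\operatorname{rms}(\ell)\le\lambda$ and $\tau=a/(a+\lambda)$, then $\operatorname{rms}(r)$ and $\operatorname{rms}(g)$ are at most $a+\lambda$.*
2. *If $\tau=1$, then $\operatorname{rms}(r)\le a+2\operatorname{rms}(\ell)$.*

*Proof.* Convexity gives $\langle r_t,\Pi_t(\Theta_*\phi_t)-\Pi_t(\Theta_t\phi_t)\rangle\ge0$. Hence $\langle r_t,(\Theta_*-\Theta_t)\phi_t\rangle\ge\|r_t\|^2-\|r_t\|\ell_t$, and so

$$\|\Theta_{t+1}-\Theta_*\|_F^2\le\|\Theta_t-\Theta_*\|_F^2-(2\tau-\tau^2)\|r_t\|^2+2\tau\|r_t\|\ell_t-g_t^2.$$

Sum over $t$ and take expectations. With $\rho=\operatorname{rms}(r)$, the Cauchy–Schwarz inequality yields

$$(2\tau-\tau^2)\rho^2+\operatorname{rms}(g)^2\le a^2+2\tau\rho\operatorname{rms}(\ell).$$

This proves part 2. In part 1, the positive root of $(2\tau-\tau^2)\rho^2=a^2+2\tau\rho\lambda$ is $a+\lambda$. Thus $\rho\le a+\lambda$ and $\tau\rho\le a$, and then $\operatorname{rms}(g)^2\le a^2+2a\lambda$. □

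If only $\|\phi_t\|\le\Phi$ is known, we apply the lemma to $\phi_t/\Phi$ and $\Phi\Theta_t$. This multiplies $a$ by $\Phi$.

### 4.3. The Customization Algorithm

**Algorithm 8.** Put $a=\zeta/\sqrt n$, $\lambda=\eta+15\delta^2$, $\tau=a/(a+\lambda)$, and $D^1=D_0$. For $t=1,\dots,n$:

(i) Compute $u_t$ from $x_t$ by Lemma 6. With $T=\operatorname{supp}u_t$, let

$$\mathcal H_t=\{h:\ \|h\|\le10\delta,\ \|h_{T^c}\|_1\le10\delta\sqrt{k_0}\}.$$

(ii) Choose $h_t\in\mathcal H_t$ to minimize the norm of $r_t=x_t-D^tu_t-D_0h_t$. Obtain $\tilde h_t$ from $h_t$ by keeping the entries on $T$ and the $k$ largest entries, in magnitude, outside $T$.

(iii) Put $D'=D^t+\tau r_tu_t^T$. Let $D''$ be its Frobenius projection onto

$$\{D:\ \|(D-D_0)\tilde h_t\|\le\sqrt2\,\delta\|\tilde h_t\|\}.$$

(iv) Let $D^{t+1}$ be the projection of $D''$ onto $\{D:\|D-D_0\|_{1,2}\le\delta\}$.

Output $\widehat D=D^t$, where $t$ is uniform in $\{1,\dots,n\}$.

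*Proof of Theorem 4.* Apply Lemma 7 with $\Theta_t=D^t$, $\Theta_*=D_*$, $\phi_t=u_t$, and $\mathcal C_t=x_t-D_0\mathcal H_t$. Since $\tilde h_t$ is $2s$-sparse, the convex sets in (iii) and (iv) both contain $D_*$. We may therefore take $g_t=\|D''-D'\|_F$.

Let $h=w_t-u_t$. This vector is $2s$-sparse and has norm at most $10\delta$. Its nonzero entries outside $T$ have magnitude at least $\underline\alpha$, so there are at most $k_0$ of them. Hence $h\in\mathcal H_t$, and

$$\ell_t\le\|x_t-D_0h-D_*u_t\|=\|\varepsilon_t+Eh\|\le\|\varepsilon_t\|+15\delta^2.$$

By Lemma 7, $\operatorname{rms}(r)$ and $\operatorname{rms}(g)$ are at most $a+\lambda$.

The code $u_t+\tilde h_t$ is $(s+k)$-sparse, and its residual is

$$x_t-D^t(u_t+\tilde h_t)=r_t+D_0(h_t-\tilde h_t)-(D^t-D_0)\tilde h_t. \tag{3}$$

Put $L=10\delta\sqrt{k_0}$. The vector $h_t-\tilde h_t$ lies in the polytope $\{v:\|v\|_1\le L,\ \|v\|_\infty\le L/(k+1)\}$. The vertices of this polytope are $(k+1)$-sparse and have norm $L/\sqrt{k+1}$. Assumption 1 therefore gives

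$$\|D_0(h_t-\tilde h_t)\|\le12\delta\sqrt{k_0/(k+1)}.$$

Writing $D^t-D_0=(D^t-D')+(D'-D'')+(D''-D_0)$, we also get

$$\|(D^t-D_0)\tilde h_t\|\le10\delta\big(\tau\|r_t\|+g_t+\sqrt2\,\delta\big).$$

Thus the root mean square of (3) is at most

$$a+\lambda+12\delta\sqrt{k_0/(k+1)}+10\delta(2a+\lambda+\sqrt2\,\delta).$$

Since $\lambda\le5\delta/2$, this is at most the right side of (2). Finally, $x_t$ is independent of $D^t$. The same bound therefore holds for a fresh signal coded in $\widehat D$ by steps (i) and (ii). □

## 5. The Quadratic Barrier

One might hope to repeat the linearization and reach $\delta^4$, $\delta^8$, and so on. However, a small reconstruction error does not imply that the dictionary has moved closer to $D_*$. The next theorem shows that this obstacle applies to every efficient algorithm.

**Theorem 9.** *For every $0<\mu\le1/24$ there are rational constants $c,\delta_0\in(0,1)$ with the following property. From a Boolean formula one can compute in polynomial time a rational matrix $D_0$ with*

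$$\max_{j,l}|(D_0^TD_0-I)_{jl}|\le\mu,\qquad\|D_0D_0^T-I\|_{2,2}\le\mu,\qquad m<p\le(1+\mu)m. \tag{4}$$

*One can also compute in polynomial time either of the following finite distributions of signals, together with their supports.*

1. *For any given rational $\delta\in(0,\delta_0]$, a distribution with these properties. If the formula is satisfiable, Assumption 2 holds with $s=2$, $\underline\alpha=1/3$, $\eta=0$, $\zeta=\delta\sqrt p$, and $\|E\|_{2,2}\le\delta$. Otherwise $R_2(D)>c\delta^2$ whenever $\|D-D_0\|_{1,2}\le1/10$.*
2. *For $\delta=p^{-10}$, a distribution with these properties. If the formula is satisfiable, the same conditions hold with $\eta=\delta^{5/2}$. Otherwise $R_2(D)>c\delta^2/2$ for every $D\in\mathbb R^{m\times p}$.*

The first inequality in (4) implies Assumption 1 for $s=2$.

**Corollary 10.** *Unless $\mathrm{NP}=\mathrm{RP}$, there is no constant $C$ for which a randomized polynomial-time algorithm returning $p$ atoms guarantees*

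$$\bar R_2(\widehat D)\le C(\eta+\zeta/\sqrt n)+c\delta^2/8$$

*under (4) and Assumption 2 with $s=2$ and $\underline\alpha=1/3$.*

*Proof.* Use part 2 of Theorem 9 with $n=p^{22}$. For a large satisfiable formula the guarantee is at most $c\delta^2/4$. By Markov's inequality, $R_2(\widehat D)\le c\delta^2/2$ with probability at least $3/4$. This inequality can be checked by trying all pairs of atoms, and it never holds for an unsatisfiable formula. □

We view each sample as an incidence constraint on the atoms, as in [20]. The construction rests on a classical fact: four general lines in projective three-space have two common transversals over the complex numbers. When the two coincide, a perturbation of size $\delta^2$ can split them into two real solutions at distance of order $\delta$. The choice between these solutions will encode a truth value.

### 5.1. The Construction

Feige [21, Proposition 2.1.2] proved that, for some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses. This holds when each clause has three distinct variables and each variable occurs five times.

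We apply the usual reduction to one-in-three constraints [22]. A clause $X_1\vee X_2\vee X_3$ is replaced by the triples $(\neg X_1,A,B)$, $(B,X_2,C)$, and $(C,F,\neg X_3)$, with four new variables. Each triple must contain exactly one true literal. This can be arranged if and only if the clause is true. The resulting system is either satisfiable or has at least a fraction $\epsilon_0/3$ of its constraints violated by every assignment. Each variable occurs in at most five constraints.

Fix a large power $K$ of four. Delete the constant row of a normalized Sylvester–Hadamard matrix of order $K$. Its columns $y_1,\dots,y_K\in\mathbb Q^{K-1}$ then satisfy

$$\sum_iy_i=0,\qquad\sum_iy_iy_i^T=I,\qquad\langle y_i,y_l\rangle=1_{i=l}-1/K.$$

Let $\nu>0$ be small. In Sections 5.1 and 5.2, implied constants depend only on $K$.

Some atoms are distinct coordinate vectors, called *directions* and *ports*. Let $Z$ be the span of the directions. The signals and the remaining atoms come from two devices.

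*Anchors.* To anchor a port $a$ to a direction $z$, add the signals $a+z$ and $a-z$.

*Links.* A link $L(a,b;\beta,h,g)$ is specified by two ports $a,b$, a number $\beta\in\{0,\pm1\}$, and vectors $h,g\in Z$ with $1\le\|h\|\le\sqrt2$ and $\|g\|\le\nu$. It has its own coordinate space $Y\cong\mathbb R^{K-1}$. Choose signs $\sigma_i$ with $\sum_i\sigma_i=2\beta$, and add the atoms

$$f_i=\sigma_i(y_i+2h/K),\qquad1\le i\le K.$$

With $f_0=a$, add the signals

$$x_i=f_{i-1}-f_i\quad(1\le i\le K),\qquad x_{K+1}=f_K-b-g.$$

Every signal $x$ thus has a *nominal code* $w^0$, with two entries $\pm1$, such that $\|x-D_0w^0\|\le\nu$. The support of this code is the one supplied with the signal.

For each variable $j$, introduce directions $z_j,z_j'$ and ports $a_j,b_j$. Anchor $a_j$ to $z_j$ and $b_j$ to $z_j'$. Add the two links

$$L(a_j,b_j;\ \beta,\ z_j'-z_j,\ -\beta\nu^2z_j),\qquad\beta=\pm1. \tag{5}$$

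For a constraint on variables $j_1,j_2,j_3$, write $\hat a_i=a_{j_i}$ and $\hat z_i=\pm z_{j_i}$, with the minus sign for a negated literal. Introduce two ports $o,q$, anchor $q$ to $z_{j_1}$, and add the links

$$\begin{gathered}L(\hat a_1,o;0,\hat z_2,0),\qquad L(\hat a_2,o;0,\hat z_1,0),\\ L(q,o;0,\hat z_2-\hat z_1,0),\qquad L(\hat a_3,q;0,\hat z_1+\hat z_3,-\nu\hat z_1).\end{gathered} \tag{6}$$

The matrix $D_0$ of all atoms does not depend on $\nu$. The entries of $D_0^TD_0-I$ have magnitude at most $2/K$, and

$$D_0D_0^T=I+\frac4K\sum_{\text{links}}hh^T.$$

Each direction occurs in at most 17 of the vectors $h$. Also, $p-m$ is the number of links, which is at most $m/(K-1)$. Hence (4) holds for large $K$.

A link imposes the following equation on displacements $e_a,e_b\in Z$ of its ports, for some scalar $B$:

$$e_a+Bh=(1-\beta B)(e_b-g). \tag{7}$$

The next lemma makes this precise. A tilde marks the modified version of an atom.

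**Lemma 11.** *Let $U$ be the span of the signals of a link.*

1. *Suppose $e_a,e_b,B$ are $O(\nu)$ and satisfy (7). Put $\tilde a=a+e_a$ and $\tilde b=b+e_b$. There are $\tilde f_i=f_i+O(\nu)$ such that every signal of the link is represented exactly on its nominal support, with coefficients within $O(\nu)$ of the nominal ones.*
2. *Suppose $\tilde a,\tilde f_1,\dots,\tilde f_K,\tilde b$ represent every signal of the link on its nominal support with error at most $\xi$. Suppose the coefficients have the nominal signs and magnitudes in $[1/3,2]$. Then $\operatorname{dist}(\tilde a-\lambda\tilde b,U)=O(\xi)$ for some $\lambda$ with $\lambda,1/\lambda=O(1)$. If also $\tilde a=a+e_a+O(\xi)$ and $\tilde b=b+e_b+O(\xi)$ with bounded $e_a,e_b\in Z$, then (7) holds up to $O(\xi)$ for some $B$.*

*Proof.* By construction,

$$\sum_{i=1}^{K+1}x_i=a-b-g,\qquad\frac12\sum_{l=1}^K\sigma_l(x_1+\dots+x_l)=\beta a-h. \tag{8}$$

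For part 1, put $\lambda=1-\beta B$. By (7) and (8),

$$\tilde a-\lambda\tilde b=\lambda(a-b-g)+B(\beta a-h)=\sum_i\lambda_ix_i,\qquad\lambda_i=1+O(\nu).$$

Define $\tilde f_l=\tilde a-\sum_{i\le l}\lambda_ix_i$. Then $\lambda_ix_i=\tilde f_{i-1}-\tilde f_i$ for $i\le K$, and $\lambda_{K+1}x_{K+1}=\tilde f_K-\lambda\tilde b$. Moreover,

$$\tilde f_l-f_l=e_a-\sum_{i\le l}(\lambda_i-1)x_i=O(\nu). \tag{9}$$

For part 2, multiply the $K+1$ approximate representations by positive numbers chosen so that all the $\tilde f_i$ cancel in their sum. These numbers can be taken bounded above and below by constants. This proves the first assertion.

The vector $\sigma_i(f_i-a)\in U$ has $Y$-component $y_i$. Hence the orthogonal projection from $U$ to $Y$ is onto and has a bounded right inverse. Since $\dim U\le K+1$, the two independent vectors in (8) span $U\cap Y^\perp$. Furthermore, a vector of $Y^\perp$ within $O(\xi)$ of $U$ is within $O(\xi)$ of $U\cap Y^\perp$. Thus, for some scalars $A,B$,

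$$a+e_a-\lambda(b+e_b)=A(a-b-g)+B(\beta a-h)+O(\xi).$$

The coordinates $b$ and $a$ give $A=\lambda+O(\xi)$ and $\lambda=1-\beta B+O(\xi)$. The $Z$-component then gives (7) up to $O(\xi)$. □

### 5.2. Proof of Theorem 9

*The equations of the gadgets.* Let the displacements of $a_j$ and $b_j$ be $t_jz_j$ and $t_j'z_j'$. For the links (5), equation (7) reads

$$B=(1-\beta B)t_j',\qquad t_j-B=(1-\beta B)\beta\nu^2.$$

The first equation gives $B(1+\beta t_j')=t_j'$ and $(1-\beta B)(1+\beta t_j')=1$. Multiplying the second by $1+\beta t_j'$ yields $t_j-t_j'+\beta(t_jt_j'-\nu^2)=0$. Both signs of $\beta$ occur, so

$$t_j=t_j',\qquad t_j^2=\nu^2. \tag{10}$$

Conversely, if (10) holds, then $B=t_j/(1+\beta t_j)$ solves the link equation.

For a constraint, write the displacement of $\hat a_i$ as $\hat t_i\hat z_i$ and that of $q$ as $t_q\hat z_1$. The first two links in (6) say that $e_o=\hat t_1\hat z_1+\hat t_2\hat z_2$. The third says that $t_q=\hat t_1+\hat t_2$. The fourth says that $t_q+\nu=-\hat t_3$. The four equations are therefore solvable exactly when

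$$\hat t_1+\hat t_2+\hat t_3=-\nu. \tag{11}$$

Given (10), this says that exactly one $\hat t_i$ is positive.

The deductions of (10) and (11) use only addition and multiplication by bounded numbers. So if the displacements are bounded and the link equations hold up to $O(\xi)$, then (10) and (11) hold up to $O(\xi)$.

*Satisfiable formulas.* Set $t_j=t_j'=\nu$ for true variables and $-\nu$ for false ones. Move $o$ and $q$ as above, leave the directions fixed, and apply part 1 of Lemma 11. The anchors are represented exactly, because $a\pm z=(a+tz)+(\pm1-t)z$.

By (9) and bounded occurrence, each row and each column of $E$ has $O(1)$ nonzero entries, all of size $O(\nu)$. Hence $\|E\|_{2,2}\le C_1\nu$ for an integer constant $C_1$. Set $\nu=\delta/C_1$. The distribution in part 1 is uniform on the signals multiplied by $1/2$. For small $\delta_0$ its coefficients have magnitudes in $[0.4,0.6]$, so Assumption 2 holds as stated.

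*Unsatisfiable formulas.* We prove the following statement about the unscaled signals.

**Claim.** *There is $c_1>0$ such that, for small $\nu$, the formula is satisfiable whenever some $D$ with $\|D-D_0\|_{1,2}\le1/10$ codes all but a fraction $c_1$ of the signals with two atoms and error at most $\xi=c_1\nu^2$.*

Suppose $\|x-Dv\|\le\xi$ with $\|v\|_0\le2$. The vector $v-w^0$ is 4-sparse, so

$$\tfrac35\|v-w^0\|\le\Big(\tfrac{\sqrt3}2-\tfrac15\Big)\|v-w^0\|\le\|D(v-w^0)\|\le\xi+\nu+\tfrac15\le\tfrac3{10}.$$

Thus $v$ has the nominal support and signs, with magnitudes in $[1/2,3/2]$. Rescale each port $\tilde a$ so that $\langle\tilde a,a\rangle=1$. The magnitudes then lie in $[1/3,2]$. Define $t_j=\langle\tilde a_j,z_j\rangle$, and declare variable $j$ true if $t_j>0$.

Call a constraint *clean* if all signals in its gadget and in the gadgets of its three variables have error at most $\xi$. The number of signals is at most a constant times the number of constraints, and one signal affects at most five constraints. So all but a fraction $O(c_1)$ of the constraints are clean.

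Consider a clean constraint. For each anchored port involved, eliminating $\tilde z$ from the two anchor equations gives $\tilde a=a+tz+O(\xi)$ with $t$ bounded. Now apply the first assertion of Lemma 11(2) to the first two links in (6). For $i=1,2$, it places $\tilde o$ within $O(\xi)$ of

$$\operatorname{span}(\hat a_i,o)\oplus Z\oplus Y_i,$$

where $Y_i$ is the private space of the link. These are coordinate subspaces, and their intersection is $\operatorname{span}(o)\oplus Z$. Hence $\tilde o=o+e_o+O(\xi)$ with bounded $e_o\in Z$.

All the relevant link equations now hold up to $O(\xi)$, and so do (10) and (11). In particular, $\big||t_j|-\nu\big|=O(\xi/\nu)=O(c_1\nu)$ for the three variables. For small $c_1$, equation (11) forces exactly one true literal. The assignment therefore satisfies every clean constraint. For small $c_1$ it violates less than a fraction $\epsilon_0/3$ of the constraints, which proves the Claim.

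If $R_2(D)\le c\delta^2$, Markov's inequality shows that at most a fraction $(2cC_1^2/c_1)^2$ of the unscaled signals have error above $\xi$. Taking $c$ small proves part 1.

*Unrestricted dictionaries.* We add a few signals that fix the approximate positions of the atoms, using a pigeonhole argument like that of [23]. We may assume that $p$ is large. The *probes* are

$$\tfrac13\big(d_j+(1+i/p^2)d_l\big),\qquad j<l,\quad1\le i\le p^2.$$

With probability $\delta^3$ draw a uniform probe. Otherwise draw from the distribution of part 1. A probe $D_0w$ equals $D_*w-Ew$, so the satisfiable case obeys Assumption 2 with $\eta^2=\delta^5$.

Suppose $R_2(D)\le c\delta^2/2$. There are at most $p^4$ probes, so each has error at most $p^2\sqrt\delta=p^{-3}$. For each pair $\{j,l\}$, two of its $p^2$ probes use the same pair $\pi(j,l)$ of columns of $D$. Taking linear combinations shows that $d_j$ and $d_l$ are within $O(1/p)$ of the span of these columns. That span is therefore a plane within $O(1/p)$ of $\operatorname{span}(d_j,d_l)$.

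A plane cannot be close to three nearly orthonormal vectors. Hence $\pi$ is injective, and so it is a bijection on pairs. Each normalized column of $D$ is consequently within $O(1/p)$ of $p-1$ distinct planes $\operatorname{span}(d_j,d_l)$.

By Assumption 1, a unit vector that is this close to two of the planes is within $O(1/p)$ of a multiple of an atom $d_j$ common to both. Every other such plane near the vector must then contain $d_j$. Thus the pairs containing the column correspond exactly to the pairs containing $j$, and distinct columns receive distinct indices.

After permuting and rescaling the columns, which does not change $R_2$, we have $\|D-D_0\|_{1,2}\le1/10$. For an unsatisfiable formula, part 1 now gives $R_2(D)>\sqrt{1-\delta^3}\,c\delta^2>c\delta^2/2$, a contradiction. □

### 5.3. Larger Sparsity and Extra Coefficients

The signals above are exactly 3-sparse in $D_0$. The barrier nevertheless does not depend on forbidding every extra coefficient.

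**Proposition 12.** *Fix $k\ge0$ and let $s=2(k+1)$. There are $c',c_0,\delta_1>0$, depending on $s$, such that for each fixed rational $\delta\in(0,\delta_1]$ it is NP-hard to distinguish the following cases, given $D_0$ satisfying Assumption 1 and a finite distribution.*

1. *Assumption 2 holds with $\eta=0$, $\underline\alpha=1/(2s)$, and $\zeta=\delta\sqrt p$.*
2. *$R_{s+k}(D)>c'\delta^2$ whenever $\|D-D_0\|_{1,2}\le c_0$.*

*Proof.* Put $L=3s(k+2)$, $\mu=1/(4L)$, and $c_0=1/(10\sqrt L)$. Every $D$ with $\|D-D_0\|_{1,2}\le c_0$ satisfies $\|Dv\|\ge\|v\|/2$ for $L$-sparse $v$.

Let $N$ be the number of unscaled signals in Section 5.1; we may assume it is as large as needed. Take the uniform distribution on the vectors $s^{-1}\sum_{i=1}^{k+1}\pm x_i$, over all signs and all tuples of signals with disjoint nominal supports. These are all but a fraction $O(1/N)$ of the tuples. A satisfiable formula gives case 1.

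Conversely, suppose such a $D$ has $R_{s+k}(D)\le c'\delta^2$. Fix a small $\theta>0$ and put $\xi=\theta\nu^2$. Implied constants now depend only on $s$. Call a tuple *good* if all its unscaled signed sums have $(s+k)$-sparse codes with error at most $\xi$. If $c'$ is small in terms of $\theta$, all but a fraction $O(\theta)$ of the tuples are good.

Taking half the difference of two signed sums shows that every member $x$ of a good tuple has a $3s$-sparse code $v(x)$ with error at most $\xi$. Fix one such code for each of these signals, and set $v(x)=0$ for the other signals. For members of good tuples,

$$\|v(x)-w^0\|\le2(\xi+\nu+2c_0)\le1/2.$$

Call an atom *popular* if it lies in the support of $v(x)$ for more than $\theta N$ signals. There are at most $3s/\theta$ popular atoms. For large $N$, a random tuple has the following properties with probability $1-O(\theta)$: it is good, its nominal supports contain no popular atom, and no unpopular atom occurs in two of its codes.

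For such a tuple, $\sum_iv(x_i)$ is within $2(k+2)\xi$ of an $(s+k)$-sparse vector. So at most $s+k$ of its entries exceed $2(k+2)\xi$ in magnitude, and $s$ of these are nominal entries. Hence one of the $k+1$ members is *cheap*: it belongs to a good tuple, and none of its unpopular, non-nominal entries exceeds this threshold. The fraction $f$ of signals that are not cheap therefore satisfies $f^{k+1}=O(\theta)$.

Let $P$ be the orthogonal projection onto the complement of the span of the popular columns of $D$. For cheap $x$, the vector $Px$ has a 2-sparse code in $PD$ with error $O(\xi)$. Both $D_0$ and the matrix of signals have bounded operator norm, and $I-P$ has rank at most $3s/\theta$. Hence $\|x-Px\|\le\xi$ and $\|d_j-Pd_j\|\le1/20$, apart from a number of signals and atoms bounded independently of $N$.

Replace the exceptional columns of $PD$ by those of $D_0$. The resulting dictionary is within $1/10$ of $D_0$ in $\|\cdot\|_{1,2}$. It codes all but a fraction $O(\theta^{1/(k+1)})+o(1)$ of the signals with two atoms and error $O(\theta\nu^2)$. For small $\theta$, the Claim shows that the formula is satisfiable. □

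## 6. Three Ways around the Barrier

In this section $\underline\alpha>20\delta$, so $\delta<1/20$. Thresholding the vector of Lemma 6 at $\underline\alpha/2$ recovers $S=\operatorname{supp}w$. We now write $u=D_{0,S}^\dagger x$, padded with zeros when needed, and $M=D_{0,S}^\dagger E_S$. Since $\|D_{0,S}^\dagger\|_{2,2}\le2/\sqrt3\le6/5$,

$$u=(I+M)w_S+D_{0,S}^\dagger\varepsilon,\qquad\|M\|_{2,2}\le\tfrac65\delta,\qquad\|u\|\le1.12. \tag{12}$$

**Theorem 13.** *Let Assumptions 1 and 2 hold with $\underline\alpha>20\delta$. Each of the following guarantees is attained in polynomial time from $n$ samples.*

1. *If $p=m$, $\|D_0D_0^T-I\|_{2,2}\le1/4$, and $\|E\|_{2,2}\le\delta$, one obtains $p$ atoms with $\bar R_s(\widehat D)\le2\eta+2\zeta/\sqrt n$.*
2. *If $\mathbb E[w_Sw_S^T\mid S]$ has condition number at most $1/(25\delta^2)$ for every nonempty support that occurs, one obtains $p$ atoms with $\bar R_s(\widehat D)\le11\eta+3\zeta/\sqrt n$.*
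3. *Let $\mu=\max_{j,l}|(D_0^TD_0-I)_{jl}|$, and suppose*

$$\chi\triangleq\min\Big\{\zeta,\ \delta\sqrt{\|D_0\|_{2,2}^2+ps\mu^2}\Big\}\le\frac1{4\sqrt s}.$$

*Then one obtains a rule $S\mapsto\widehat D(S)\in\mathbb R^{m\times|S|}$, computable in polynomial time, with*

$$\big(\mathbb E\|x-\widehat D(S)u\|^2\big)^{1/2}\le(1+2\delta)\eta+2\zeta/\sqrt n.$$

**Remark 14.** Part 1 shows that the redundancy in (4), however small, is essential. It uses the fact that sparsity is a linear condition on the inverse of a square dictionary, which also underlies [24]. Part 2 includes the white coefficients of [2], with any distribution of supports. Part 3 applies to the hard instances of Theorem 9(2), so on those instances the obstacle is the requirement to return one fixed dictionary. Its decoder is an improper learner in the sense of [12], and its storage grows with $n$. The geometric-series kernel is adapted from [25].

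*Proof.* In each case we run the iteration of Lemma 7 and use a uniformly random iterate.

For part 1, let $\Theta_1=I$ and $\Theta_*=D_*^{-1}D_0=I-D_*^{-1}E$. Since $\|D_*^{-1}\|_{2,2}\le5/4$, we have $\|\Theta_*-I\|_F\le5\zeta/4$ and $\|\Theta_*-I\|_{2,2}\le1/16$. Project every iterate onto the operator norm ball of radius $1/16$ about $I$.

Take $\phi_t=D_0^{-1}x_t$, which has norm at most $6/5$, and let $\mathcal C_t$ be the space of vectors supported on $S$. Then $\ell_t\le\frac54\|\varepsilon_t\|$, so $\operatorname{rms}(r)\le\frac54\eta+\frac32\zeta/\sqrt n$. The dictionary $D_0\Theta_t^{-1}$ has operator norm at most $6/5$. With the code $(\Theta_t\phi_t)_S$, its error is at most $\frac65\|r_t\|$. This proves part 1.

For part 2, take $\Theta_t=D^t$ with $D^1=D_0$, and let

$$\phi_t=u_t,\qquad\mathcal C_t=x_t+\operatorname{span}D^t_S,\qquad\Phi=6/5,\qquad\tau=1.$$

Let $P$ be the projection onto the orthogonal complement of $\operatorname{span}D^t_S$, and put $F=PD_{*,S}$. Then $\|F\|_{2,2}\le6/5$, and $r_t=Px_t=Fw_S+P\varepsilon$ is the residual of an $s$-sparse code in $D^t$. By (12),

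$$\ell_t=\|P(x_t-D_*u_t)\|\le\|FMw_S\|+\tfrac52\|\varepsilon\|.$$

Condition on $D^t$ and $S$. The bound on the condition number, together with $\|FM\|_F\le\|F\|_F\|M\|_{2,2}$, gives

$$\mathbb E\|FMw_S\|^2\le\frac{\|M\|_{2,2}^2}{25\delta^2}\,\mathbb E\|Fw_S\|^2\le\tfrac1{16}\mathbb E\|Fw_S\|^2.$$

With $\rho=\operatorname{rms}(r)$, it follows that $\operatorname{rms}(\ell)\le(\rho+\eta)/4+5\eta/2$. Lemma 7 yields $\rho\le\frac65\zeta/\sqrt n+\rho/2+11\eta/2$, which proves part 2.

For part 3, let $e_l$ denote the columns of $E$ and let $\tilde d_j^T$, $j\in S$, be the rows of $D_{0,S}^\dagger$. The vectors $\tilde d_j-d_j$ are the columns of $(D_{0,S}^\dagger)^T(I-D_{0,S}^TD_{0,S})$. Hence

$$\|\tilde d_j-d_j\|\le\omega\triangleq\tfrac2{\sqrt3}\min\{\tfrac14,\mu\sqrt s\}.$$

Define $\psi_j=(1,(\tilde d_j-d_j)/\omega)$ for $j\in S$, reading $0/0$ as $0$, and let $\psi_j=0$ otherwise. Put $\theta_{jl}=(\langle d_j,e_l\rangle,\omega e_l)$. Then $M_{jl}=\langle\psi_j,\theta_{jl}\rangle$ for $j,l\in S$. The known vector $\psi=\bigoplus_j\psi_j$ satisfies $\|\psi\|^2\le2s$, and the unknown vectors $\theta_{jl}$ do not depend on $S$. For $q\ge0$,

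$$E_SM^qu=\sum_{j_0,\dots,j_q=1}^pe_{j_q}u_{j_0}\prod_{i=1}^q\langle\psi_{j_i},\theta_{j_ij_{i-1}}\rangle=A_q(u\otimes\psi^{\otimes q}).$$

Here $A_q$ is a linear map independent of $S$, and

$$\|A_q\|_F^2=\sum_{j_0,\dots,j_q}\|e_{j_q}\|^2\prod_{i=1}^q\|\theta_{j_ij_{i-1}}\|^2.$$

We have the two bounds

$$\sum_l\|\theta_{jl}\|^2\le\tfrac43\zeta^2,\qquad\sum_j\|e_j\|^2\|\theta_{jl}\|^2\le\tfrac43\delta^2\big(\|D_0\|_{2,2}^2+ps\mu^2\big)\|e_l\|^2.$$

Sum over $j_0,j_1,\dots$ using the first bound, or over $j_q,j_{q-1},\dots$ using the second. This gives $\|A_q\|_F^2\le\zeta^2(4\chi^2/3)^q$. Now set

$$\phi=\bigoplus_{q\ge0}(4s)^{-q/2}\,u\otimes\psi^{\otimes q},\qquad\Theta_*=\big[(-1)^q(4s)^{q/2}A_q\big]_{q\ge0}.$$

Then $\|\phi\|\le\sqrt2\|u\|\le8/5$, $\|\Theta_*\|_F^2\le\frac32\zeta^2$, and $\Theta_*\phi=E_S(I+M)^{-1}u$.

Apply Lemma 7 with $\Theta_1=0$ and $\mathcal C_t=x_t+\operatorname{span}D_{0,S}$. Let $P$ be the projection onto the orthogonal complement of $\operatorname{span}D_{0,S}$. By (12),

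$$\ell_t=\|P\varepsilon-PE_S(I+M)^{-1}D_{0,S}^\dagger\varepsilon\|\le(1+2\delta)\|\varepsilon\|.$$

Hence $\operatorname{rms}(r)\le(1+2\delta)\eta+2\zeta/\sqrt n$. The reconstruction $D_{0,S}u+P\Theta_t\phi$ has residual $r_t$. It is linear in $u$ for fixed $S$, and so it defines $\widehat D(S)$.

Finally, the iteration uses the features only through

$$\langle\phi,\phi'\rangle=\frac{\langle u,u'\rangle}{1-\langle\psi,\psi'\rangle/(4s)}.$$

Training and evaluation therefore take polynomial time. □

## 7. Conclusion

For a restricted isometry and well-separated nonzero coefficients, the number of samples needed to customize a dictionary depends on its Frobenius distance from the subject's dictionary and not on its size. With no further assumption on the coefficient distribution, polynomial-time customization reduces a mismatch $\delta$ to order $\delta^2$. This order is optimal in the worst case unless $\mathrm{NP}=\mathrm{RP}$. Under the same complexity assumption, incoherence and an accurate initialization cannot by themselves guarantee polynomial-time convergence of an overcomplete dictionary learning method to zero error.

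Several questions remain. The constants in the hardness results depend on the coherence and the sparsity. The reductions do not cover coding budgets of $3s/2$ or more, or dictionaries with more than $p$ atoms. We also do not know whether the last term in (2) is necessary when small coefficients prevent support recovery.
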